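# The Price of Connectivity in Multi-Agent Reach-Avoid Control with Time-Varying Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents must often reach a target region without collisions and without disconnecting its communication graph. Optimization-based controllers usually assume that these requirements are compatible, and they do not bound the delay that connectivity causes. This paper determines the worst-case delay for $N$ single integrators in two or three dimensions. We assume that the agents start at least $\delta$ apart, where $\delta$ is a fixed multiple of the collision distance. The edges of their Euclidean minimum spanning tree clear the obstacles by $\delta$ and are shorter than the communication range $d_c$ by a margin $\epsilon_c\ge\delta$. The target is a sufficiently large obstacle-free ball. Given any collision-free plan with clearance $\delta$ that ignores connectivity, we construct a plan that preserves it. Its duration is $O(\log N)$ times the sum of the nominal duration and the time to travel one target radius and one communication range. If $\delta\ln N\le d_c$, the factor improves to $O(\log(2d_c/\epsilon_c))$, and to $O(1)$ among separated ball obstacles. Both logarithmic bounds are tight. In contrast, keeping any fixed topology can cost a factor $\Omega(\sqrt N)$, even among separated discs.

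## I. Introduction

Search, monitoring, and transport missions require a group of robots to move through a cluttered environment and assemble in a given region. The robots must avoid the obstacles and each other. Since their radios have limited range, they must also move so that the network remains connected.

One approach encodes each requirement as a constraint on the control input, using control barrier functions and control Lyapunov functions [1], [2]. Distributed versions were first developed for fixed communication graphs [3]. Cheng, Niu, Ramasubramanian, Clark, and Poovendran [4] recently treated graphs whose links appear and disappear as the agents move. Their guarantees assume that the collision, connectivity, and convergence constraints are jointly feasible at every state.

This assumption leaves three questions open. If the team can reach the target without regard to connectivity, can it also do so while connected? How much longer does this take? How much is gained by letting the topology change? The difficulty is that a connected team can be stretched into a nearly taut chain that winds among the obstacles. Every agent may have a short route to the target, while no interior agent is free to take it.

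In this paper, we answer these questions for single integrators with a common target, under the separation, clearance, and margin conditions of Section IV. Let $L/c$ be the duration of a nominal plan that ignores connectivity, plus the time to travel one target radius and one communication range. Our contributions are as follows.

- We prove that, in every workspace, the team can reach the target safely and connected in time $O(\log N)\,L/c$. No joint feasibility assumption is needed, and the nominal plan may be congested.
- When the clearance satisfies $\delta\ln N\le d_c$, we reduce the factor to $O(\log(2d_c/\epsilon_c))$, where $\epsilon_c$ is the initial communication margin. If the obstacles are also balls more than $2\delta$ apart, the factor is an absolute constant.
- We give instances on which no controller improves either logarithmic bound by more than a constant factor.
- We give planar instances with separated discs on which every fixed topology loses a factor $\Omega(\sqrt N)$.

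The upper bounds are attained by a plan that the agents compute after an initial exchange of messages. We do not obtain a local feedback law, and the constants are not optimized.

Section II discusses related work, and Section III gives the model and background. Section IV formulates the problem and states the main result. Section V presents the algorithm. Section VI proves the lower bounds through two case studies. Section VII concludes.

## II. Related Work

Connectivity maintenance is surveyed in [5]. Local methods preserve a given set of links [6]. Global methods keep the algebraic connectivity positive, using distributed estimation [7] and barrier functions [2], [8], so individual links may break. These works establish invariance. They do not compare the arrival time with that of an unconstrained team.

Such comparisons appear in coordinated motion planning. Demaine et al. [9] obtain a constant-factor overhead for separated robots without obstacles or connectivity constraints. Fekete et al. [10] obtain one for connected reconfiguration on the obstacle-free grid, provided the start and target shapes are sufficiently thick. On general graphs, Suzuki and Okumura [11] achieve a makespan of at most the graph diameter plus $N-1$. Optimal connected planning is computationally hard [10], [12]. The planners in [10], [11] allow arbitrary target formations, which we do not. For a common target region, our bounds allow both obstacles and thin initial shapes, and they avoid a term linear in $N$.

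Our construction borrows several ideas. A temporary scaffold provides connectivity in [10], and pulling agents along a path is the basic move in [11]. Our scaffold grows in the manner of the wake-up trees of the freeze-tag problem [13]. Its first round resembles the construction of shallow-light trees [14]. We also use the assignment rule of [15], packet scheduling [16], randomized rounding [17], and random intermediate destinations [18].

## III. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. In a rooted tree, a leaf is a vertex without children. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

### B. System Model

There are $N\ge2$ agents with positions $p_i\in\mathbb R^l$, $l\in\{2,3\}$, and dynamics
$$\dot p_i=u_i,\qquad \|u_i\|\le c .$$
The communication graph $\mathcal G(t)$ joins $i$ and $j$ when $\|p_i(t)-p_j(t)\|<d_c$. The obstacles form a closed set $\mathcal K$, such as a finite union of balls as in [4]. The target $\mathcal A$ is the closed ball of radius $\rho$ about the origin. The collision distance is $d_0>0$.

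### C. Background on Packet Routing

**Theorem 1** ([16]). *Suppose that packets are given edge-simple paths of at most $D$ edges in a graph, and that each edge lies on at most $\Gamma$ paths. They can be delivered in $O(\Gamma+D)$ rounds, with at most one packet crossing each edge per round. Apart from packets waiting at their origins or destinations, $O(1)$ packets are queued at each edge.*

### D. Background on Minimum-Cost Flows

A feasible flow problem with integer supplies, integer capacities, and unit arc costs has an integral optimum $f$. There are node potentials $\pi$ such that, for every arc $uv$,
$$f_{uv}>0\ \Rightarrow\ \pi(u)-\pi(v)\ge1,\qquad f_{uv}<\mathrm{cap}_{uv}\ \Rightarrow\ \pi(u)-\pi(v)\le1. \tag{1}$$
See [19, Ch. 9].

## IV. Problem Formulation

**Problem 1.** Find inputs and an *arrival time* $T$ such that all agents are in $\mathcal A$ for $t\ge T$. For all $t\ge0$, the graph $\mathcal G(t)$ must be connected, $p_i(t)\notin\mathcal K$, and $\|p_i(t)-p_j(t)\|\ge d_0$ for $i\ne j$.

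Let $\kappa\ge100$ be an absolute constant, fixed in Section V. Define
$$\delta=\kappa d_0,\qquad \mathcal W=\{p:\operatorname{dist}(p,\mathcal K)\ge\delta\}.$$

**Assumption 1.** The initial positions are pairwise at least $\delta$ apart. They have a Euclidean minimum spanning tree whose edges lie in $\mathcal W$ and have length at most $d_c-\epsilon_c$, where $\delta\le\epsilon_c<d_c$.

The margin $\epsilon_c$ also appears in [4]. Some line-of-sight condition is needed, since two agents that communicate through a wall may lie in corridors that lead away from each other.

**Assumption 2.** We have $\mathcal A\subseteq\mathcal W$ and $\rho\ge\delta N^{1/l}$.

A radius of order $d_0N^{1/l}$ is necessary for the team to fit in the target.

**Assumption 3.** There is a *nominal plan* of duration $T_0$ that takes the agents from their initial positions into $\mathcal A$. It obeys the speed limit, stays in $\mathcal W$, and keeps all pairwise distances at least $d_0$.

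The nominal plan need not be connected. Define
$$L=cT_0+\rho+d_c .$$
If some agent starts at distance at least $\rho+d_c$ from $\mathcal A$, then $L\le2cT_0$.

**Theorem 2.** *There are absolute constants $\kappa$ and $C$ such that, under Assumptions 1–3, Problem 1 has a solution with arrival time at most $C\,P\,L/c$. One may take*

1. *$P=\ln(2N)$ in every workspace;*
2. *$P=\ln(2\min\{d_c/\epsilon_c,N\})$ if $\delta\ln N\le d_c$;*
3. *$P=1$ if $\delta\ln N\le d_c$ and any two points of $\mathcal W$ are joined in $\mathcal W$ by a curve at most twice as long as their distance.*

*The graph remains connected even if the range is reduced to $d_c-\epsilon_c/4$.*

The geometric condition in case 3 holds for finitely many balls that are pairwise more than $2\delta$ apart. Indeed, replacing each chord of a $\delta$-enlarged ball by a shortest arc lengthens a segment by a factor of at most $\pi/2$.

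## V. Connectivity-Preserving Algorithm

The algorithm divides the team into clusters. It first builds a backbone that holds the clusters together, so that the links between them can be released. Each cluster then drains into the target along a single route. Lemmas 1–4 and 6 are proved in the Appendix.

### A. Relaxed Plans

Rescale time so that $c=1$, and set
$$a=\delta/100,\qquad k=\lfloor d_c/(50a)\rfloor,\qquad d=d_c-\epsilon_c/2 .$$
Then $k\ge\max\{2,d_c/\delta\}$, $ka=\Theta(d_c)$, and $d\ge d_c/2$. In this section and the Appendix, hidden constants do not depend on $\kappa$.

Partition $\mathbb R^l$ into half-open cubes of side $a$, called *cells*. A *cell path* is a sequence of cells in which consecutive cells share a face. Given a curve of length $s$, sample it at spacing $a$, change one cell index at a time, and erase loops. This gives a simple cell path with $O(s/a+1)$ cells, all of whose points lie within $4a$ of the curve. We say that the path *traces* the curve.

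Two agents are *linked* if their distance is at most $d$. A *relaxed plan* starts at the initial positions, obeys the speed limit, stays within $4a$ of $\mathcal W$, and keeps the graph of linked agents connected. Agents may coincide, but each cell holds $O(1)$ agents at all times.

**Lemma 1.** *Suppose that a relaxed plan of duration $T$ has at most $\Lambda$ agents per cell and ends in cells contained in $\mathcal A$. If $\kappa$ is large enough in terms of $\Lambda$, then Problem 1 has a solution with arrival time $O(T+a)$ that is connected at range $d_c-\epsilon_c/4$.*

It therefore suffices to construct a relaxed plan.

### B. Frames and Cables

A *frame* is a rooted forest whose vertices are points of $\mathcal W$, each occupied by one agent. Its edges are arcs in $\mathcal W$ of length at most $d$. Each cell meets $O(1)$ vertices and arcs, so degrees are bounded. A *spare* is a leaf whose arc has length zero. The next lemma converts the margin into spares. Let $q=\lceil2d_c/\epsilon_c\rceil+1$.

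**Lemma 2.** *A relaxed plan of duration $2d_c$ arranges all agents into a frame with one tree, such that the following hold.*

1. *A subtree with $s$ vertices that includes the spares attached to its vertices has at least $s/(C_0q)-1$ spares, for an absolute constant $C_0$.*
2. *Each agent has moved along a curve of length at most $2d_c$ in the initial spanning tree. Any ball of radius $4a$ meets $O(1)$ of these curves.*

An agent can be moved, in effect, across a whole tree in the time needed to traverse two edges.

**Lemma 3.** *Consider vertex-disjoint paths in a frame, each from a leaf $e_j$ to a proper ancestor $v_j$. In time $2d$, we can delete every $e_j$ and place an extra agent at every $v_j$. Throughout, each tree's agents stay connected, the agents at the roots stay at rest, and each cell holds $O(1)$ agents. Every surviving vertex stays within distance $d$ of an agent of its tree.*

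We call this operation a *draw* at the vertices $v_j$.

A *cable* is a sequence of points called *stations*. The first, its *mouth*, is a frame vertex, and the others are cell centers. Consecutive stations are joined by a *hop*, which is a simple cell path of at most $2k$ cells within $4a$ of $\mathcal W$. A hop has diameter at most $3ka\le d/8$, so agents on hops that share a cell are linked.

Agents occupy consecutive stations of a cable. In a *shift*, they all move to the next station, or all to the previous one. A family of cables is *sparse* if each cell contains $O(1)$ stations and lies on $O(k)$ hops.

**Lemma 4.**

1. *Suppose that each cell lies on $O(k)$ members of a family of simple cell paths and is an end of $O(1)$ of them. Then stations can be placed on these paths sparsely. A path with $r$ cells receives at most $r/k+2$ stations, including one in each end cell.*
2. *Any cables of a sparse family can shift simultaneously in time $O(d_c)$. Each agent stays on its hop, and each cell holds $O(1)$ agents.*

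To *feed* a cable, we draw at its mouth, shift the cable forward, and leave the extra agent on the first station. A *step* consists of one draw and one shift and takes time $O(d_c)$. Many cables can be fed in one step if their draws use disjoint paths.

A nonempty cable stays linked to the tree containing its mouth. Indeed, its first station is occupied during draws, and the frame is at rest during shifts.

### C. Clusters

Apply Lemma 2. All frame vertices lie within distance $L$ of the origin. By Assumption 3, each is joined to the origin by a curve in $\mathcal W$ of length $O(L)$. Set
$$M=\lceil C_1\kappa^lPL/d_c\rceil,$$
where $C_1$ is a sufficiently large absolute constant. By Assumption 2, $\mathcal A$ contains a cube $Q$ made of at least $N$ cells. Order its cells along a simple cell path, called the *snake*.

If $N<4M$, take one cable from the root to the first cell of the snake, followed by $N$ stations along the snake. Feed the whole tree into it, with the root's agent last, and shift until all agents are in $Q$. This takes $O(M)$ steps.

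From now on assume $N\ge4M$. Repeatedly split off a lowest vertex whose remaining subtree has at least $4M$ vertices. Merge any remainder at the root with an adjacent piece. This partitions the tree into $n\le N/(4M)$ subtrees, called *clusters*, each with between $4M$ and $O(M)$ vertices. No frame edge is deleted yet. The top vertex of a cluster is its *base*. Every spare belongs to its parent's cluster, and the clusters themselves form a rooted tree.

### D. Building the Backbone

**Lemma 5.** *In at most $M$ steps, a relaxed plan reaches a state with the following properties.*

1. *Each cluster is a separate tree that contains its base and at least $3M$ vertices.*
2. *All other agents fill a sparse family of cables whose mouths are bases. Each base has at least one such cable, and its cables hold at most $M$ agents.*
3. *The agents on these cables form a connected graph by themselves.*

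*Proof.* Initially only the root is *active*. When a base becomes active, we delete the edge to its parent. Thus the active bases are the roots of the frame, and their agents stay at rest. We maintain the invariant that these agents, together with the agents on the cables of completed rounds, form a connected graph. The whole team is then connected.

No base is ever deleted, and each step deletes at most one vertex per cluster. During the first $M$ steps, every cluster therefore keeps at least $3M$ vertices. In particular, below any base in its current tree there is a leaf that is not a base: take one in a lowest cluster. Hence bases with disjoint current subtrees can feed cables simultaneously.

*Cases 1 and 2 of Theorem 2.* We activate bases in rounds. Give each base a simple cell path of $O(L/a)$ cells to the root's cell, tracing a curve in $\mathcal W$. In order of activation, with ties broken arbitrarily, truncate each path at its first cell that is the root's cell or lies on an earlier truncated path.

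Each cell is a non-final cell of at most one truncated path. A path ending in a given cell either starts there or arrives from a neighboring cell, so $O(1)$ paths end there. Lemma 4 gives a sparse family of cables, each with $O(L/d_c)$ stations. In a round, the selected bases fill their cables and then become active. This takes $O(L/d_c)$ steps and preserves the invariant.

Let $q^*=\lceil C_0q\rceil$. Working upward, mark a non-root base if at least $q^*$ clusters in its subtree are not yet grouped, and make those clusters its *group*. By Lemma 2, each group has at least $M$ spares. The first round selects the marked bases. Each draws only on the spares of its own group, so the draws use disjoint paths.

A *child round* selects all inactive bases whose parent cluster has an active base. Their current subtrees are disjoint. After the first round and one child round, each tree is a single cluster or has fewer than $q^*$ clusters.

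In each tree, now choose a centroid cluster, whose removal leaves parts with at most half of the tree's clusters. Activate its base if it is inactive, and then perform a child round. Every resulting tree is a single cluster or has at most half as many clusters as before. Repeating this activates all bases. In total there are $O(\ln(2\min\{q,N\}))=O(P)$ rounds and $O(PL/d_c)$ steps.

*Case 3.* Put the root in charge of a cube of side $3L$ containing all bases. Suppose an active base $b$ is in charge of a cube of side $\sigma$ that contains it.

- If $\sigma\le d/4$, all inactive bases in the cube are linked to $b$, and we activate them.
- Otherwise, split the cube into $2^l$ subcubes and choose one inactive base in each subcube that has one. The base $b$ fills cables to the chosen bases, one after another, along curves in $\mathcal W$ of length $O(\sigma)$. Each chosen base then becomes active and takes charge of its subcube.

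All cubes of the same side work in parallel as one round, since their active bases are roots of different trees. A round takes $O(\sigma/d_c)$ steps, so the total is $O(L/d_c)$.

Each round contributes $O(1)$ paths through any cell. Since $N\ge4M\ge L/d_c$ and $\ln N\le k$, the number of rounds is $O(\ln(2L/d_c))=O(k)$. Each base is an end of $O(1)$ paths. Thus Lemma 4 applies.

*Last step.* In all cases, every base draws once more and keeps the extra agent as a cable with one station. This agent takes the place of the base's agent in the invariant, which gives property 3. For large $C_1$, the total number of steps is at most $M$. ∎

### E. Draining the Clusters

In cluster $i$, choose a subtree $U_i$ with $M$ vertices that contains the base. Cut $n$ disjoint *lots* of $M$ consecutive cells from the snake. The next lemma replaces the $N$ nominal trajectories by one route per cluster.

**Lemma 6.** *For each cluster $i$ there is a simple cell path, within $4a$ of $\mathcal W$, from the cell of a vertex $w_i\in U_i$ to a cell of some lot. Each cell lies on $O(k)$ of these routes, and at most two routes end in each lot. Each route has $O(PL/a)$ cells.*

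From the last cell of each route, take a shortest cell path in $Q$ to a fixed corner of $Q$. Process these paths in order, truncating each at its first cell on an earlier truncated path. We call the results *ties*. Their union is connected. As in Lemma 5, each cell lies on $O(1)$ ties.

Let $N_i$ count the agents of cluster $i$ together with those on the backbone cables at its base. Then $3M\le N_i=O(M)$. The *exit cable* of cluster $i$ has mouth $w_i$ and three parts:

1. its route;
2. its tie, traversed out and back;
3. $N_i$ stations that walk back and forth along its lot, one cell per hop.

By Lemma 4 and the choice of $C_1$, each of the first two parts has at most $M$ stations. The third part puts $O(1)$ stations in each cell. Hence the exit cables are sparse. All clusters now perform three stages, and every cluster finishes the first stage before any starts the second.

*Stage 1.* Re-root cluster $i$ at $w_i$. Feed its exit cable $2M$ times, using leaves outside $U_i$. Such a leaf exists whenever a vertex outside $U_i$ remains, because $U_i$ is a subtree containing the root. The base survives, so the cluster stays linked to the backbone.

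At the end of this stage, all route and tie stations are occupied. The tie stations will be occupied after every later step, so each tie hop carries an agent during shifts. Thus the agents on the ties stay connected, and every cluster is connected to them through its exit cable. The backbone is no longer needed.

*Stage 2.* Retract the backbone cables at each base, one at a time. To do so, declare the agent on the first station a spare of the base, shift the rest of that cable backward, and feed the spare into the exit cable. Repeat until the cable is empty. Every remaining backbone cable stays linked to its own cluster.

*Stage 3.* Feed the remaining leaves into the exit cable, followed by the agent at $w_i$. Shift until the last agent reaches the first tie station. Since $N_i\ge M$, all tie stations remain occupied. All agents are now in $Q$.

### F. Proof of the Main Result

*Proof of Theorem 2.* Lemma 2, Lemma 5, and the three stages give a relaxed plan that ends in $Q$ after $O(M)$ steps. The same holds when $N<4M$. The plan uses one frame and a bounded number of sparse families of cables. Hence each cell holds at most $\Lambda$ agents, where $\Lambda$ is absolute and independent of $\kappa$. Fix $\kappa$ as Lemma 1 requires for this $\Lambda$. The resulting solution has arrival time $O(Md_c)=O(\kappa^lPL)$. ∎

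**Remark 1.** No coordinator is required if the agents know the map and their own nominal trajectories, and share a clock. While at rest, they flood these trajectories over $\mathcal G(0)$, and each computes the same plan. Along a shortest path in $\mathcal G(0)$, the agents in odd positions are pairwise at least $d_c$ apart. Flooding therefore takes $O(\min\{N,(L/d_c)^l\})$ rounds of neighbor communication, with messages of unrestricted size. This waiting time is not included in Theorem 2.

## VI. Case Studies

We now give two families of instances with lower bounds that hold for every controller, centralized or not.

### A. Setup

Let $\delta\le\epsilon_c\le d_c/2$, and let $n\ge70$ be even. Put
$$s=d_c-\epsilon_c,\qquad H=ns,\qquad N=n^2+8n-7 .$$
For $j=1,\dots,n$, *lane* $j$ is the vertical segment $\{8js\}\times[0,2H]$. A horizontal *connector* joins lanes $j$ and $j+1$ at height $2H$ if $j$ is odd, and at height $H$ if $j$ is even. The upper halves of the lanes and the connectors form a *serpentine* that begins by ascending lane 1. Place the $N$ agents along it at spacing $s$.

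After a translation of coordinates, the target has center $(4H,-10H)$ and radius $10H$. The *hall* is the smallest axis-parallel box containing the target. Let $S$ be the union of the lanes, connectors, and hall. For $l=3$, the lanes, connectors, and target center lie in a coordinate plane.

In the nominal plan, all agents advance along the serpentine at speed $c$. Each leaves it, moving straight down, when it first reaches height $H$ on an even lane. Distances remain at least $s/\sqrt2\ge d_0$. At time $T_0=12H/c$, all agents lie in $[0,8H]\times[-11H,-8H]\subset\mathcal A$. Thus Assumptions 1–3 hold whenever $S\subseteq\mathcal W$, and $L\le23H\le2cT_0$.

### B. Results

**Theorem 3.** *For $l\in\{2,3\}$ and the parameters above, there is a finite set of ball obstacles with $S\subseteq\mathcal W$ such that every solution of Problem 1 has arrival time*
$$T=\Omega\big(\ln(2\min\{d_c/\epsilon_c,N\})\big)\,L/c .$$

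Hence case 2 of Theorem 2 is tight. Taking $\epsilon_c\le d_c/N$ shows that case 1 is tight as well.

*Proof.* Cover the compact set of points at distance exactly $2\delta$ from $S$ by finitely many balls of radius $\delta$ centered on it. With these obstacles, $S\subseteq\mathcal W$, and the agents stay within $2\delta\le d_c$ of $S$.

Each lane is surrounded by a tube of radius $2\delta$. Its *upper core* and *lower core* are the parts of this tube with heights in $[H+3d_c,2H-3d_c]$ and $[3d_c,H-3d_c]$. A *gap* is a closed height interval of length $d_c$ in a core that contains no agent of that core. A core with no gap is *intact*.

In an intact core, a height interval of length $x$ contains at least $x/d_c-1$ agents. So the core holds at least $\nu=H/d_c-7$ agents. Let $\theta=H/(10c)$. Since $H/d_c\ge35$, a core that is intact at time $t-\theta$ still holds at least $\nu-H/(5d_c)\ge3\nu/4$ agents at time $t$.

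Let $B(t)$ be the number of upper cores with a gap. Fix $t\ge\theta$, and write $B=B(t-\theta)$. Let $D$ count the upper cores that are intact at $t-\theta$ but not at $t$. Let $E$ count the lower cores intact at $t$. Counting agents gives
$$N\ge\nu(n-B-D)+\tfrac34\nu D+\nu E .$$
With $\sigma=N/\nu-n$, this becomes
$$E\le\sigma+B+D/4. \tag{2}$$

Next we use connectivity at time $t$. Delete from $S$ the midpoint of one gap in each of the $D$ upper cores and in each lower core that has a gap. Project every agent to a nearest point of $S$.

Two neighbors in $\mathcal G(t)$ have projections less than $3d_c$ apart, while the lanes are at least $4d_c$ apart. If both projections lie on one lane, they cannot straddle a deleted point, because the agents would then be more than $d_c$ apart. Otherwise, they are joined in $S$ without entering a core. Hence all projections lie in one component of what remains of $S$.

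The serpentine has been cut into $D+1$ arcs. Each of the $D$ cores still holds an agent, and each arc meets at most two of these cores. So at least $D/2$ arcs contain a projected agent. If there are two or more such arcs, each needs its own intact lower core to reach the others. Therefore $D/2\le E+1$.

Combining this with (2) gives $D\le4(B+\sigma+1)$. Since $B(t)\le B+D$,
$$B(t)+\sigma+1\le5\,\big(B(t-\theta)+\sigma+1\big).$$
We have $B(0)=0$, and $B(t)=n$ for $t\ge T$. It follows that $T/\theta\ge\log_5\big(n/(\sigma+1)\big)-1$.

Write $\varepsilon=\epsilon_c/d_c$. Then $\nu=n(1-\varepsilon)-7\ge0.4n$, so $\sigma\le2.5(n\varepsilon+15)$. Hence
$$T/\theta\ge\log_5\min\{1/\varepsilon,n\}-4 .$$
Also $T\ge2H/c=20\theta$, since some agent starts at height $2H$. The result follows from these two bounds and $n=\Theta(\sqrt N)$. ∎

A solution has a *fixed topology* if some connected graph on all agents is a subgraph of $\mathcal G(t)$ for every $t$. The graph may be chosen freely, and additional links may come and go.

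**Theorem 4.** *For $l=2$ and the parameters above, there are $n-1$ disc obstacles, pairwise more than $2\delta$ apart and with $S\subseteq\mathcal W$, such that every solution with a fixed topology has arrival time $\Omega(\sqrt N)\,L/c$.*

If $\delta\ln N\le d_c$, Theorem 2 solves the same instance in time $O(L/c)$.

*Proof.* For $j=1,\dots,n-1$, place a disc of radius $s$ with center at abscissa $8js+4s$. Its center has height $2H-4s$ for odd $j$, and $H+4s$ for even $j$. The separation and clearance conditions hold because $\delta\le s$.

Take a path in the fixed graph from the first agent of the serpentine to the last, and draw its links as segments. No link passes through a disc center, since it would then have length at least $2s\ge d_c$. So the drawn path moves by a homotopy in the plane with the centers removed.

Initially, links join only consecutive agents or the two neighbors of a corner. The path is thus homotopic to the serpentine. At time $T$, it lies in the convex obstacle-free set $\mathcal A$. Therefore the serpentine is homotopic, with fixed endpoints, to a curve made of the trajectories of its two end agents and a segment in $\mathcal A$. This curve has length at most $2cT+20H$.

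Draw a ray upward from each odd center and downward from each even center. The reduced word of signed ray crossings is a homotopy invariant. The serpentine crosses rays $1,\dots,n-1$ once each, in order, so its word is reduced. Any homotopic curve must meet these rays in the same order. Consecutive rays are at least $H-8s$ apart. Hence
$$2cT+20H\ge(n-2)(H-8s),$$
which gives $T\ge nH/(4c)$ for $n\ge70$. ∎

## VII. Conclusion

We determined the worst-case cost of connectivity for single integrators with a common target, under separation, clearance, and margin assumptions. The cost is a logarithmic factor in the team size. For small agents it is logarithmic in the ratio of range to margin, and it is constant if the obstacles are also separated balls. A fixed topology can cost a polynomial factor. It remains open whether a local feedback law attains these bounds, and whether the condition $\delta\ln N\le d_c$ can be removed from cases 2 and 3 of Theorem 2.

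## Appendix

### A. Proof of Lemma 1

Sample the relaxed plan at multiples of $a$, holding it at rest after time $T$. Between samples, each cell index of an agent changes by at most one. Perform these changes one coordinate at a time, in two substeps per coordinate, according to the two ways of pairing consecutive indices. In each substep, space is tiled by pairs of adjacent cells, called *dominoes*, and each relaxed agent stays in its domino. No cell is ever assigned more than $3^l\Lambda$ agents.

Since $a=\kappa d_0/100$, for large $\kappa$ each cell contains $3^l\Lambda$ *slots* that are pairwise at least $2d_0$ apart and at least $d_0$ from its boundary. Each real agent first moves to a slot in its own cell. This is safe because the initial separation is $100a$.

In each substep, choose new slots in every domino so that the cell counts agree with those of the relaxed agents. Match old slots to new slots with minimum total squared distance, as in [15]. Move all agents along straight lines in time $3a$. For matched pairs $x\to y$ and $x'\to y'$, optimality gives $\langle x-x',y-y'\rangle\ge0$. Hence, for $t\in[0,1]$,
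$$\|(1-t)(x-x')+t(y-y')\|^2\ge\big((1-t)^2+t^2\big)4d_0^2\ge d_0^2 .$$
By convexity, agents stay at least $d_0$ from the boundary of their domino. So there are no collisions.

At every time, the real agents can be matched with the last sampled relaxed positions within distance $3\sqrt l\,a\le6a$. They are therefore within $10a<\delta$ of $\mathcal W$ and avoid $\mathcal K$. They are connected at range $d+12a<d_c-\epsilon_c/4$. They finish in the same cells as the relaxed agents, after time $O(T+a)$. ∎

### B. Proof of Lemma 2

We first show that each cell meets $O(1)$ edges of the minimum spanning tree. Suppose that distinct edges $uv$ and $u'v'$ meet a cell at $x$ and $x'$. Write $u=x-\alpha e$ and $v=x+\beta e$, with $\|e\|=1$ and $0\le\alpha\le\beta$. Use the same notation, with primes, for the other edge. The initial separation gives $\beta,\beta'\ge50a$.

Let $uv$ be the longer edge, with length $\ell$. If $\|e-e'\|\le1/4$, then
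$$\|u-u'\|\le2a+\max\{\alpha,\alpha'\}\le 2a+\ell/2<\ell,$$
$$\|v-v'\|\le2a+\max\{\beta,\beta'\}-\tfrac34\min\{\beta,\beta'\}<\ell .$$
After $uv$ is deleted, $u'$ and $v'$ lie in the same component. One of $uu'$ and $vv'$ then reconnects the tree more cheaply, a contradiction. So the directions of the edges meeting a cell are $1/4$-separated, and there are $O(1)$ of them.

Root the tree. Let every non-root agent move along its edge to its parent, at constant speed, in time $d_c$. The distance between a child's agent and its parent's agent is at most a convex combination of two edge lengths, so connectivity is preserved. Discard the vacated leaves. Keep one agent at each remaining vertex, and declare the others spares.

Call a vertex *bare* if it is not a spare and has no spare attached. A bare vertex has at most one child, so the bare vertices form vertical paths. Starting from the top, split each such path into blocks $v_0,\dots,v_q$, leaving at most $q$ vertices over.

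Parametrize each block by $[0,q]$, linearly on each edge. In time $d_c$, move the agent at parameter $i\in\{1,\dots,q\}$ uniformly to parameter $(i-1)q/(q-1)$. Each agent moves within one edge, the ends $v_0$ and $v_q$ stay fixed, and the agent from $v_1$ becomes a spare of $v_0$. Consecutive agents are always joined by an arc of length at most
$$(d_c-\epsilon_c)\frac q{q-1}\le d .$$
These arcs define the new frame. Each original edge meets $O(1)$ new arcs and has been used by at most two agents. This proves the frame conditions and statement 2.

Every path of bare vertices now has at most $2q$ vertices. Consider a subtree as in statement 1, with $j$ spares. Deleting the spares and their parents removes at most $2j$ vertices and leaves $O(j+1)$ bare paths. Hence $s=O(q(j+1))$. ∎

### C. Proof of Lemma 3

In the first half, every non-root agent traverses its arc to its parent, at constant speed, in time $d$. As in Lemma 2, each child's agent stays linked to its parent's agent.

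In the second half, the agents that started on one of the given paths, other than at its top $v_j$, remain at rest. All other non-root agents retrace their motion. At the end, each $e_j$ is empty, each $v_j$ holds two agents, and every other vertex holds one.

We check connectivity during the second half. Every root and every non-leaf vertex of a given path holds an agent at rest. A returning agent is linked to the agent at rest at its parent, if there is one. Otherwise, the parent's agent is also returning, and the two are linked as in the first half. An agent at rest on a path below $v_j$ is linked to the one at its parent. The agent that came to rest at $v_j$ is linked to the agent that started at $v_j$. Thus every agent is connected to its root.

Every surviving vertex always has an agent on it or on the arc to its parent. Each arc carries at most one moving agent, which gives the bound per cell. ∎

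### D. Proof of Lemma 4

Let each cell lie on at most $\Gamma=O(k)$ paths. Cut every path into blocks of $k$ consecutive cells, ignoring a final incomplete block. Any $j$ blocks cover at least $jk/\Gamma$ cells. By Hall's theorem, we can choose one cell from each block so that no cell is chosen more than $\lceil\Gamma/k\rceil$ times. Place stations in the chosen cells and in both end cells, using the mouth as the first station where there is one. Each hop has at most $2k$ cells. This proves statement 1.

A shift is a packet routing instance on the adjacency graph of the cells, with congestion and path length $O(k)$. Each cell is the origin or destination of $O(1)$ packets, and the graph has bounded degree. Theorem 1 gives a schedule of $O(k)$ rounds with $O(1)$ packets per cell. A round takes time $a$, and moving between a mouth and its cell center takes time at most $a$. The total is $O(ka)=O(d_c)$. ∎

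### E. Proof of Lemma 6

*Random routes.* Independently for each cluster $i$, make three independent uniform choices: a vertex $w\in U_i$, a point $Z\in\mathcal A$, and a cell center $y$ in lot $i$. Consider the agent that occupied $w$ at the end of Lemma 2. Follow its curve back to its initial position, then follow its nominal trajectory, then go straight to $Z$ and straight to $y$. This curve lies in $\mathcal W$ and has length $O(L)$. The random route traces it.

Let $\mu_z$ be the expected number of routes containing the cell $z$. A route contains $z$ only if its curve comes within $4a$ of the center of $z$. Each agent and each lot cell is selected with probability at most $1/M$. We bound the contribution of each part of the curve.

The first part contributes $O(1/M)$, by Lemma 2.

A nominal trajectory that comes within $4a$ of the center is within $5a$ of it at some multiple of $a$ in $[0,T_0]$. There are $O(L/a)$ such times. At each, $O(\kappa^l)$ agents are that close. The contribution is $O(\kappa^lL/(aM))$.

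Finally, take a point of $\mathcal A$ at distance $r$ from the center of $z$. The segment from this point to $Z$ passes within $4a$ of the center with probability $O((1+r/a)^{1-l})$. For $r\ge8a$, this is because $Z$ must lie in a cone of angle $O(a/r)$ and length $2\rho$. The nominal endpoints are $d_0$-separated, as are the centers of the lot cells. So $O(\kappa^l(j+1)^{l-1})$ of them have $r\in[ja,(j+1)a)$. Summing over $j=O(\rho/a)$ gives a contribution of $O(\kappa^l\rho/(aM))$.

Each route has $O(L/a)$ cells. For large $C_1$, we conclude that
$$\mu_z\le k\quad\text{for all }z,\qquad \sum_z\mu_z\le Nk. \tag{3}$$

*Cases 2 and 3 of Theorem 2.* Here $\ln N\le k$. By independence, at least $8k$ routes contain $z$ with probability at most
$$\frac{\mu_z^{8k}}{(8k)!}\le\frac{\mu_z}{k}\Big(\frac e8\Big)^{8k}\le\frac{\mu_z}{k}\,e^{-8k}.$$
By (3), these probabilities sum to at most $Ne^{-8k}<1$. Hence some choice of routes has all the required properties.

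*Case 1.* Form a network from the cells that the random routes can visit, one source per cluster, one node per lot, and a sink. Join adjacent cells in both directions with capacity $2k$. Add arcs of capacity 2 from source $i$ to the cells of $U_i$, from each lot cell to its lot, and from each lot to the sink.

By (3), the law of the random routes defines a flow $g$ that sends one unit from each source and uses at most half of every capacity. Its paths have at most $D=O(L/a)$ arcs. Let $f$ be an integral minimum-cost flow with the same supplies. Take potentials $\pi$ satisfying (1) and vanishing at the sink.

For $\theta\ge0$, put $\pi_\theta=(\pi-\theta)_+$. Let $\Phi(\theta)$ be the sum of $\pi_\theta$ over the sources. Flow conservation gives
$$\Phi(\theta)=\sum_{uv}f_{uv}\big(\pi_\theta(u)-\pi_\theta(v)\big),$$
and every term is nonnegative by (1).

Along a path of $g$ from a source $v$, the total drop of $\pi_\theta$ is $\pi_\theta(v)$. The arcs not saturated by $f$ account for at most $D$ of it. The saturated arcs have nonnegative drops, so they account for at least $(\pi_\theta(v)-D)_+=\pi_{\theta+D}(v)$. Average over the paths of $g$, and use $g\le f/2$ on saturated arcs. This gives
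$$\Phi(\theta+D)\le\tfrac12\Phi(\theta).$$

Since $\Phi(0)\le\Phi(D)+nD$, we have $\Phi(0)\le2nD$. With $j=\lceil\log_2n\rceil$, every source $v$ therefore satisfies
$$\pi(v)\le jD+\Phi(jD)\le(j+2)D .$$
By (1), the potential drops by at least one on each arc used by $f$. So $f$ decomposes into simple paths, one per source, each with $O(D\ln(2N))=O(PL/a)$ arcs. The capacities ensure that each cell lies on $O(k)$ paths and that at most two paths end in each lot. ∎
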